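\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\opt{\mathsf{OPT}}
\def\bbE{\mathbb{E}}

\begin{document}
\title{Speed Scaling on Parallel Servers with Arbitrary Precedence Constraints Within Jobs: A $\Theta(\alpha/\log\alpha)$ Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs arrive online at $K$ identical servers, and a server running at speed $s$ consumes power $s^\alpha$, where $\alpha>1$. A job is a set of tasks with arbitrary precedence constraints among them; MapReduce is the two-stage case. Sizes and constraints are revealed when the job arrives, and preemption and migration are allowed. We give a deterministic algorithm for weighted flow time plus energy, counted per job or per task, with competitive ratio $O(\alpha/\log\alpha)$. The ratio depends only on $\alpha$, and is below $5$ for $\alpha=2$. For MapReduce jobs arriving online, a ratio depending only on $\alpha$ was previously known only for per-task flow time with $\alpha<2$. The order $\alpha/\log\alpha$ is optimal as $\alpha\to\infty$, even with randomization, for per-job flow time of MapReduce jobs when $K\ge\alpha$, and for per-task flow time of three-stage jobs when $K\ge3$. For per-task flow time of MapReduce jobs, we prove a lower bound of $\Omega(\alpha/\log^4\alpha)$ with $K=4\lceil\log_2\alpha\rceil$.
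\end{abstract}

\section{Introduction}

A job in a data-parallel system is made of tasks that depend on one another. In MapReduce \cite{dean}, the reduce tasks of a job wait for all of its map tasks. In more general systems, the dependencies form a directed acyclic graph (DAG). When the servers have tunable speeds, the scheduler has to decide both which tasks to run and how fast to run them.

The usual objective that balances delay against power consumption is \emph{flow time plus energy} \cite{albers}, with power function $P(s)=s^\alpha$. Flow time is the time from arrival to completion. It can be summed over jobs or over tasks, which gives the \emph{job based} and the \emph{task based} cost. An online algorithm is judged by its competitive ratio against the offline optimum $\opt$.

Much is known without precedence constraints. For weighted jobs, the ratio $O(\alpha/\log\alpha)$ follows from \cite{bcp} on one server. The same ratio is obtained in \cite{devanur,thang} on unrelated servers, and \cite{devanur} has a matching lower bound for that model. The shortest remaining processing time (SRPT) rule on identical servers is analyzed in \cite{vazesrpt}.

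Speed scaling with precedence constraints has mostly been studied offline, for makespan \cite{pruhs,bll} and for completion time \cite{bampis}. Online results exist for jobs described by speed-up curves \cite{cep,fox,sun}. In particular, Sun et al.\ \cite{sun} obtain the job based ratio $\max\{4\alpha^2/(\alpha-1),4^\alpha\alpha\}+2\alpha$ using only the current parallelism of each job. In their model the work of a phase is divisible among servers, so it does not capture indivisible tasks of unequal sizes. For DAG jobs on fixed speed servers, constant ratios are possible with speed $1+\varepsilon$ \cite{agrawal,garg}. Garg et al.\ \cite{garg} obtain $O(1/\varepsilon^2)$ for weighted tasks, without knowing their sizes.

The closest work is that of Vaze and Nair \cite{vaze}, who prove three bounds for MapReduce jobs on $K$ servers. For the job based cost, with all jobs present at time $0$, their ratio is $4(2-1/K)^\alpha+o(1)$; this bound also allows other constraints within a job. For the task based cost with online arrivals, their ratio is
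\[
(2-1/K)^\alpha(2\beta+2\alpha)+o(1),
\]
where $\beta\ge1$ is the largest task size divided by the smallest reduce task size. Both $o(1)$ terms require a scaling assumption on the input. Their third bound, $8+\frac{4}{2-\alpha}+3^\alpha$ for the task based cost, is free of $\beta$ but needs $\alpha<2$. To our knowledge, no input-independent ratio was known for online MapReduce jobs at the standard exponents $\alpha=2$ and $\alpha=3$.

We keep the server model of \cite{vaze}: servers are identical, preemption and migration are allowed, and a job is fully revealed on arrival. We allow any DAG within a job, and weights on the tasks, so that both costs are special cases. We prove the following.
\begin{enumerate}
\item For every $\alpha>1$, every $K$ and arbitrary arrival times, a deterministic algorithm has competitive ratio at most
\[
c(\alpha)\le\min\Big\{2\alpha+4,\ 5+\frac{6(\alpha-1)}{\ln\alpha}\Big\},
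\]
with $c(2)<4.96$ and $c(3)<6.41$ (Theorem~\ref{thm:main}). The ratio is also constant for every strictly increasing, superlinear, convex $P$ with $P(0)=0$ and $P(2s)/P(s)$ bounded.

\item For large $\alpha$, every randomized online algorithm has ratio $\Omega(\alpha/\log\alpha)$. This holds for the job based cost of MapReduce jobs if $K\ge\alpha$, and for the task based cost of three-stage jobs if $K\ge3$ (Theorem~\ref{thm:lb}).

\item For the task based cost of MapReduce jobs, the ratio is $\Omega(\alpha/\log^4\alpha)$ when $K=4\lceil\log_2\alpha\rceil$ (Theorem~\ref{thm:lbtask}). In this special case, the best ratio independent of $K$ is thus determined up to a polylogarithmic factor.
\end{enumerate}

For $K\ge2$, the bound $c(\alpha)$ is smaller than each of the three bounds of \cite{vaze} wherever they apply. Indeed, the first two are at least $4(3/2)^\alpha>2\alpha+4$, and the third exceeds $15$. At $\alpha=3$, for example, the task based bound of \cite{vaze} is at least $27$ even if $\beta=1$.

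Several ingredients of our algorithm are classical. Priorities come from Sidney's decomposition \cite{sidney}, viewed geometrically as in \cite{gw}. Tasks are list scheduled as in \cite{graham}, and waiting time is split into a critical path part and a congested part as in \cite{graham,agrawal,garg}. Task durations are chosen by a convex program, following the idea of \cite{bll}. Setting power equal to a waiting weight follows \cite{albers,bcp}.

The new ingredient is the potential function \eqref{eq:phi}. The potentials of \cite{bcp,vaze} compare the algorithm and $\opt$ at each remaining size. This is difficult when a short task has to wait for a long one, which is how $\beta$ enters in \cite{vaze}. We instead measure how much more work the algorithm needs than $\opt$ to reach a comparable outstanding weight. This quantity never increases at an arrival, whatever the DAG.

\section{System Model}

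The input is a finite set of jobs. Job $i$ arrives at time $a_i$ with a finite set of tasks $V_i$, partially ordered by $\prec$. Task $v$ has size $p_v\ge0$ and weight $w_v\ge0$, and every task without a successor has positive weight. All these data are revealed at time $a_i$. Tasks of different jobs are unrelated. For a set of tasks $S$, we write $p(S)$ and $w(S)$ for its total size and weight.

There are $K\ge1$ servers, each consuming power $P(s)$ at speed $s$. At any time, a server runs at most one task and a task runs on at most one server. Preemption and migration are allowed.

\begin{definition}
A task is \emph{outstanding} if it has arrived and is not complete. It is \emph{free} if, in addition, all its predecessors are complete. Only free tasks can run, and a task of size zero completes as soon as it is free. A subset of a partially ordered set is \emph{closed} if it contains all predecessors of its members.
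\end{definition}

Let $c_v$ be the completion time of $v$, let $s_v(t)$ be its speed at time $t$ (zero if it is not running), and let $W(t)$ be the outstanding weight. The cost is $C=F+E$, where
\[
F=\sum_i\sum_{v\in V_i}w_v(c_v-a_i)=\int W(t)\,dt,\qquad E=\int\sum_vP(s_v(t))\,dt .
\]
Unit weights give the task based cost. For the job based cost, give all tasks weight $0$, and append to each job a final task of size $0$ and weight $1$.

Quantities of $\opt$ carry a superscript $o$. An algorithm is $c$-competitive if $C\le c\,C^o$ on every input. For a randomized algorithm we use its expected cost on a fixed input. In the upper bound, $\opt$ may be any feasible schedule of finite cost.

\begin{assumption}\label{ass:P}
The function $P$ is convex and strictly increasing, $P(0)=0$, $P(s)/s\to\infty$ as $s\to\infty$, and
\[
\tau:=\sup_{s>0,\ x\ge0}\Big(x-\frac{P(xs)}{P(s)}\Big)<1 .
\]
\end{assumption}

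If $P(2s)\le bP(s)$ for all $s$, where necessarily $b\ge2$, then $\tau\le1-1/b$. Indeed, the expression is at most $1/2$ for $x\le1/2$, at most $1-1/b$ for $1/2\le x\le1$, and at most $0$ for $x\ge1$. The condition $P(xy)\le P(x)P(y)$ used in \cite{vaze} gives $b=P(2)$. For $P(s)=s^\alpha$, we write $\theta=1-1/\alpha$, and then
\[
\tau=\max_{x\ge0}(x-x^\alpha)=\theta\,\alpha^{-1/(\alpha-1)} .
\]

A first lower bound on $\opt$ comes from giving each job unlimited servers. Assign a duration $d_v>0$ to each task of positive size, and $d_v=0$ to the others. Let $L_v(d)$ be the largest total duration of a chain ending at $v$, including $v$. Put $\lambda=(1+\tau)/(1-\tau)$. For each job $i$, fix a solution of the convex program
\begin{equation}\label{eq:solo}
\min_d\ \sum_{v\in V_i}\big(\lambda w_vL_v(d)+d_vP(p_v/d_v)\big),
\end{equation}
where the energy term is $0$ if $p_v=0$. The minimum exists, since the objective is continuous and diverges when any variable tends to $0$ or $\infty$. For these solutions, summing over all jobs, define
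\[
\Lambda=\sum_vw_vL_v(d),\qquad E_0=\sum_vd_vP(p_v/d_v).
\]

\begin{proposition}\label{prop:solo}
We have $\lambda\Lambda+E_0\le\lambda C^o$. If $P(s)=s^\alpha$, then $\lambda\Lambda+E_0\le\lambda^\theta C^o$.
\end{proposition}
\begin{proof}
Let $d_v^o$ be the total time for which $\opt$ runs $v$. Tasks of a chain run at disjoint times, so the flow time of $v$ is at least $L_v(d^o)$. By Jensen's inequality, its energy is at least $d_v^oP(p_v/d_v^o)$. Substituting $d^o$ in \eqref{eq:solo} gives the first claim. For the second, substitute $\lambda^{-1/\alpha}d^o$, which has total objective at most $\lambda^\theta F^o+\lambda^\theta E^o$.
\end{proof}

\section{Job Based and Task Based Flow Time}\label{sec:upper}

We treat the two costs together by allowing arbitrary weights. The algorithm is built on the following construction of Sidney \cite{sidney}, which can be computed in polynomial time \cite{lawler}.

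\begin{definition}\label{def:dec}
Let $A$ be a partially ordered set of tasks whose maximal elements have positive weight, with tasks of different jobs unrelated. Among the closed sets of positive weight that lie within one job, choose a set $G_1$ minimizing $p(G_1)/w(G_1)$. Remove it, and repeat until no task is left. The resulting sequence of \emph{blocks} $G_1,G_2,\dots$ is a \emph{decomposition} of $A$.
\end{definition}

The restriction to one job does not change the minimum, because the part of a closed set in each job is itself closed.

{\bf Algorithm:} The outstanding tasks are kept in a list, divided into consecutive blocks. When job $i$ arrives, do the following.
\begin{enumerate}
\item Solve \eqref{eq:solo}, and set $\sigma_v=p_v/d_v$ for each $v\in V_i$ of positive size.
\item Decompose $(V_i,\prec)$. Order $V_i$ block by block, respecting $\prec$ within each block. This total order on $V_i$ is denoted by $<$. It extends $\prec$ and never changes.
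\item Decompose the set of all outstanding tasks, using their \emph{remaining} sizes and the order $<$, under which each job is a chain. The new list consists of these blocks in order, each sorted by $<$.
\end{enumerate}
Between arrivals, completed tasks are deleted from their blocks, and the list is otherwise unchanged. Thus the list always respects $<$.

At any time, run the first $K$ free tasks of the list, or all of them if there are fewer. If there is a $(K+1)$st free task, call it and all tasks after it in the list \emph{blocked}. Otherwise no task is blocked. Let $B(t)$ be the blocked weight. A running task $v$ has speed
\begin{equation}\label{eq:speed}
s_v(t)=\max\big\{\sigma_v,\ P^{-1}(B(t)/K)\big\}.
\end{equation}
Speeds change only at arrivals and completions, and all tasks complete since $\sigma_v>0$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:P}, for any $K$, arrival times, weights and precedence constraints within jobs, the algorithm is $\frac{5+\tau}{1-\tau}$-competitive. For $P(s)=s^\alpha$ with $\alpha>1$, it is $c(\alpha)$-competitive, where
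\begin{equation}\label{eq:c}
c(\alpha):=\frac{2+(1+\theta)\tau^\theta}{1-\tau}+\Big(\frac{1+\tau}{1-\tau}\Big)^\theta
\le\min\Big\{2\alpha+4,\ 5+\frac{6(\alpha-1)}{\ln\alpha}\Big\}.
\end{equation}
\end{theorem}

We begin by reducing the theorem to a bound on the blocked weight.

\begin{lemma}\label{lem:graham}
$F\le\int B\,dt+\Lambda$ and $E\le\int B\,dt+E_0$.
\end{lemma}
\begin{proof}
Fix $v\in V_i$. Build a chain backwards from $v$, each time moving to a predecessor that completes last. At almost every time in $[a_i,c_v)$, some task $u$ of this chain is free. It is not after $v$ in the list, so it is running if $v$ is not blocked. Each $u$ runs for at most $d_u$ time. Hence $v$ is outstanding and not blocked for at most $L_v(d)$ time, which gives the bound on $F$.

By \eqref{eq:speed}, a running task uses power at most $B/K+P(\sigma_v)$. Summing and integrating gives the bound on $E$.
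\end{proof}

To define the potential, consider any sequence of blocks $G_1,\dots,G_h$ with union $A$. Put $W_\ell=\sum_{j\ge\ell}w(G_j)$, with $W_{h+1}=0$. For $u\in[0,1]$ and $y\ge0$, let
\begin{equation}\label{eq:X}
Y_\ell(u)=(1-u)W_{\ell+1}+uW_\ell,\qquad
\phi_\ell(y)=\int_0^1\mathbf 1\{Y_\ell(u)>y\}\,du,\qquad
X(y)=\sum_\ell p(G_\ell)\phi_\ell(y).
\end{equation}
If the blocks were served in order, and each lost weight in proportion to the work done on it, then $X(y)$ would be the work needed to bring the weight down to $y$. Each $\phi_\ell(y)$ is nonincreasing in $y$, is nondecreasing in $W_\ell$ and $W_{\ell+1}$, and vanishes for $y\ge W_1$. The next lemma is the standard extremal property of a decomposition \cite{sidney,gw}; a proof is in Appendix~\ref{app:blocks}.

\begin{lemma}\label{lem:blocks}
Let $y\ge0$.
\begin{enumerate}
\item[(i)] For any sequence of blocks, there is a random set $S$ of the form $G_1\cup\dots\cup G_\ell$, possibly empty, with $\bbE\,w(A\setminus S)\le y$ and $\bbE\,p(S)=X(y)$.
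\item[(ii)] If the blocks form a decomposition of $A$, then every random closed set $S$ with $\bbE\,w(A\setminus S)\le y$ satisfies $\bbE\,p(S)\ge X(y)$.
\end{enumerate}
\end{lemma}

Let $X_i$ be the function \eqref{eq:X} for the decomposition of job $i$ in step 2. Let $X(t,\cdot)$ be the function for the blocks of the list at time $t$, with remaining sizes. Write $\ell(v)$ for the index of the current block of $v$. Let $V(t)$ be the set of all tasks that have arrived, complete or not, and let $p^o(t,S)$ be the work that $\opt$ has left in $S$. For each level $z\ge0$, define the potential
\begin{equation}\label{eq:phi}
\Phi_z(t)=\max_{S}\Big\{X\big(t,\ z+w(V(t)\setminus S)\big)-p^o(t,S)\Big\},
\end{equation}
where $S$ ranges over the $\prec$-closed subsets of $V(t)$. By doing work $p^o(t,S)$, $\opt$ can bring its weight down to at most $w(V(t)\setminus S)$. The potential is the extra work the algorithm needs, in the sense of \eqref{eq:X}, to come within $z$ of any such target. In form, it resembles the deconvolution of network calculus \cite{netcal}.

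The central step of the analysis is the following lemma, in which $r^o(t)$ is the total speed of $\opt$. Its proof does not use the speed rule \eqref{eq:speed}.

\begin{lemma}\label{lem:level}
For every $z\ge0$,
\begin{equation}\label{eq:level}
\int\sum_vs_v(t)\,\phi_{\ell(v)}\big(z+W^o(t)\big)\,dt\ \le\ \int r^o(t)\,\mathbf 1\{W(t)>z\}\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Initially $\Phi_z=0$, and the choice $S=\emptyset$ shows that $\Phi_z\ge0$ always. The potential can jump only at arrivals and at completions by the algorithm. There are finitely many such events, and we treat simultaneous ones one at a time.

{\bf Completions.} Deleting a completed task changes no remaining size and increases no $W_\ell$. So $X(t,\cdot)$ does not increase, and neither does $\Phi_z$.

{\bf Arrivals.} Suppose job $i$ arrives. Let $V$ be the set of earlier tasks, and use superscripts $-$ and $+$ for values before and after the list is rebuilt. For $y_1,y_2\ge0$, apply Lemma~\ref{lem:blocks}(i) to the old list at $y_1$, and to the decomposition of job $i$ at $y_2$. The union of the two random sets is closed under $<$. The new list is a decomposition for $<$, so Lemma~\ref{lem:blocks}(ii) gives
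\[
X^+(y_1+y_2)\le X^-(y_1)+X_i(y_2).
\]
Any $\prec$-closed set $S\subseteq V\cup V_i$ splits into closed sets $S'\subseteq V$ and $S''\subseteq V_i$. Lemma~\ref{lem:blocks}(ii) for $(V_i,\prec)$ gives $X_i(w(V_i\setminus S''))\le p(S'')$. Since $\opt$ has done no work on job $i$, we have $p^o(t,S)=p^o(t,S')+p(S'')$. Therefore
\[
X^+\big(z+w(V\setminus S')+w(V_i\setminus S'')\big)-p^o(t,S)
\le X^-\big(z+w(V\setminus S')\big)-p^o(t,S')\le\Phi_z^- .
\]
Maximizing over $S$ gives $\Phi_z^+\le\Phi_z^-$.

{\bf Drift.} Between consecutive events, $V(t)$, $W(t)$ and the functions $\phi_\ell$ are fixed. If $W\le z$, then the $X$ term in \eqref{eq:phi} vanishes, so $\Phi_z=0$ on the whole interval. Both integrands in \eqref{eq:level} vanish as well.

Suppose $W>z$. Let $f_S(t)$ be the expression in braces in \eqref{eq:phi}. The finitely many functions $f_S$ are absolutely continuous, and hence so is $\Phi_z$. At almost every $t$, we have $\Phi_z'(t)=f_S'(t)$ for every $S$ attaining the maximum at $t$, because $\Phi_z-f_S$ has a minimum there.

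The tasks that $\opt$ has completed form a closed set. Adding them to $S$ leaves $p^o(t,S)$ unchanged and does not decrease the $X$ term. So some maximizer $S$ contains them, and it satisfies $w(V(t)\setminus S)\le W^o(t)$. For this $S$,
\[
\Phi_z'=-\sum_vs_v\,\phi_{\ell(v)}\big(z+w(V(t)\setminus S)\big)+\sum_{v\in S}s_v^o
\le-\sum_vs_v\,\phi_{\ell(v)}(z+W^o)+r^o .
\]
Integrating over all intervals proves the lemma.
\end{proof}

Lemma~\ref{lem:level} compares amounts of work. To convert work into cost, define
\[
g(0)=0,\qquad g(y)=\frac{y/K}{P^{-1}(y/K)}\quad(y>0).
\]
This is the energy per unit of work when the servers share power $y$ equally. For $P(s)=s^\alpha$, it equals $(y/K)^\theta$. By convexity, $g$ is nondecreasing. It is also left-continuous, so $g(y)=\nu([0,y))$ for a measure $\nu$ on $[0,\infty)$. We need two elementary facts, proved in Appendix~\ref{app:power}.

\begin{lemma}\label{lem:power}
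Let $y\ge0$.
\begin{enumerate}
\item[(i)] If $s\ge P^{-1}(B/K)$, then $s\,g(y)\ge\min\{y,B\}/K$.
\item[(ii)] If at most $K$ servers have total speed $r$ and total power $e$, then $r\,g(y)\le\tau y+e$. For $P(s)=s^\alpha$, also $r\,g(y)\le\tau^\theta(y+e)$.
\end{enumerate}
\end{lemma}

For $v\in V_i$, let $\omega_v=w(\{v'\in V_i:v<v'\})$, a constant fixed at the arrival of job $i$. Put $\Gamma=\sum_vp_v\,g(\omega_v)$.

\begin{lemma}\label{lem:blocked}
$\int B\,dt\le C^o+\tau F+\Gamma/2$.
\end{lemma}
\begin{proof}
Integrate \eqref{eq:level} over $z$ with respect to $\nu$, and exchange the order of the nonnegative integrals. With Lemma~\ref{lem:power}(ii), this gives
\begin{equation}\label{eq:D}
\int D\,dt\le\int r^og(W)\,dt\le\tau F+E^o,\qquad\text{where}\quad
D=\sum_vs_v\int_0^1g\big((Y_{\ell(v)}(u)-W^o)^+\big)\,du .
\end{equation}
We claim that
\begin{equation}\label{eq:Dlower}
D\ge B-W^o-\frac12\sum_vs_v\,g(\omega_v).
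\end{equation}
This is clear if $B=0$. Otherwise exactly $K$ tasks are running, and all of them come before the blocked tasks in the list.

Take a running task $v$, and put $\ell=\ell(v)$ and $b_v=\min\{\omega_v,B\}$. All blocked tasks lie in block $\ell$ or later, so $W_\ell\ge B$. Those in block $\ell$ belong to the job of $v$ and follow $v$ in the order $<$, so $W_{\ell+1}\ge B-b_v$. Hence $Y_\ell(u)\ge B-(1-u)b_v$. Applying Lemma~\ref{lem:power}(i) twice,
\[
s_v\int_0^1g\big((Y_\ell(u)-W^o)^+\big)\,du
\ge\frac{B-W^o}{K}-\frac{b_v}{2K}
\ge\frac{B-W^o}{K}-\frac12s_v\,g(\omega_v).
\]
Summing over the $K$ running tasks proves \eqref{eq:Dlower}. Now integrate \eqref{eq:Dlower} over time, and use $\int s_v\,dt=p_v$ and \eqref{eq:D}.
\end{proof}

The term $\Gamma$ involves no interaction between jobs. It is bounded one job at a time in Appendix~\ref{app:gamma}.

\begin{lemma}\label{lem:gamma}
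We have $\Gamma\le2C^o$. If $P(s)=s^\alpha$, then $\Gamma\le(1+\theta)\tau^\theta C^o$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substituting the bound on $F$ from Lemma~\ref{lem:graham} into Lemma~\ref{lem:blocked} gives
\[
(1-\tau)\int B\,dt\le C^o+\tau\Lambda+\Gamma/2 .
\]
Using Lemma~\ref{lem:graham} again,
\[
C\le2\int B\,dt+\Lambda+E_0\le\frac{2C^o+\Gamma}{1-\tau}+\lambda\Lambda+E_0 .
\]
Proposition~\ref{prop:solo} and Lemma~\ref{lem:gamma} give the ratio $\frac4{1-\tau}+\lambda=\frac{5+\tau}{1-\tau}$ in general, and $c(\alpha)$ for $P(s)=s^\alpha$. The estimates in \eqref{eq:c} are checked in Appendix~\ref{app:c}.
\end{proof}

\begin{remark}
The argument also applies without energy costs. Suppose the same list is run at fixed speed $1+\varepsilon$, while $\opt$ has speed $1$. Take $g(y)=y/K$ and $d_v=p_v/(1+\varepsilon)$. Then $r^og(W)\le W$, and the proof of Lemma~\ref{lem:blocked} gives $(1+\varepsilon)(\int B\,dt-F^o)\le F+\Gamma/2$. Inequality \eqref{eq:gamma} gives $\Gamma/2\le F^o$, and Lemma~\ref{lem:graham} gives $F\le\int B\,dt+F^o/(1+\varepsilon)$. Together these yield $F\le(1+3/\varepsilon)F^o$. Unlike the $O(1/\varepsilon^2)$ bound of \cite{garg}, this one uses knowledge of the task sizes.
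\end{remark}

{\it Discussion:} The two speeds in \eqref{eq:speed} address two different causes of delay. When few tasks are free, many tasks may be waiting while servers idle. The speeds $\sigma_v$ let us charge this delay to the cost of the job in isolation. Only the delay due to a shortage of servers needs a potential. The proof never speeds up $\opt$ to make it follow a particular policy, which is the step that costs $(2-1/K)^\alpha$ in \cite{vaze}.

\section{Lower Bounds for $P(s)=s^\alpha$}\label{sec:lower}

A job has $h$ \emph{stages} if its tasks form $h$ groups, possibly empty, and each task precedes exactly the tasks of the later groups. A MapReduce job has two stages. As in \cite{vaze}, tasks of size zero are allowed. In this section $\alpha$ is sufficiently large, and all hidden constants are absolute.

Both constructions first leave the algorithm with unfinished work, and then keep the servers occupied with small jobs. This pattern is familiar from \cite{lr,ckz}. A \emph{$\rho$-stream}, for an integer $\rho$, releases one job of $K$ map tasks of size $1/\rho$ at the start of every period of length $1/\rho$. At unit speed, the $K$ servers finish each of these jobs just as the next arrives. An amount $x$ of unfinished stream work comprises at least $\rho x$ tasks and at least $\rho x/K$ jobs.

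Let $s_k(t)$ now denote the speed of server $k$. The \emph{excess} of a schedule on an interval $I$ is $\int_I\sum_k(s_k-1)^+dt$. Any $n$ servers, or any $n$ tasks, account for at most $n|I|$ work in $I$, plus the excess on $I$.

\begin{lemma}\label{lem:excess}
The excess on $[0,T]$ is at most $\frac{5\ln\alpha}{\alpha}KT+\alpha^{-4}\int\sum_ks_k^\alpha\,dt$.
\end{lemma}
\begin{proof}
If $s\le\alpha^{4/(\alpha-1)}$, then $s-1\le5\ln\alpha/\alpha$ for large $\alpha$. Otherwise $s\le\alpha^{-4}s^\alpha$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lb}
Every randomized online algorithm has competitive ratio $\Omega(\alpha/\log\alpha)$ in each of the following settings:
\begin{enumerate}
\item[(a)] the job based cost, with MapReduce jobs and any $K\ge\alpha$;
\item[(b)] the task based cost, with three-stage jobs and any $K\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
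Let $H=\lfloor10^{-6}\alpha/\ln\alpha\rfloor$. Set $N=1$ in (a) and $N=\max\{K,H\}$ in (b). Multiplying all sizes by $\eta^{1/\alpha}$ is equivalent to using the power function $\eta s^\alpha$. We may therefore take $P(s)=(N/H)s^\alpha$. Put
\[
n=\lfloor K/3\rfloor,\qquad T'=\frac12+\frac{K}{2(K-n)} .
\]
Since $3n\le K\le5n$, we have $1<T'\le5/4$ and
\begin{equation}\label{eq:idle}
(K-2n)(T'-1)=\frac{n(K-2n)}{2(K-n)}\ge\frac n4\ge\frac K{20}.
\end{equation}

{\bf Inputs.} At time $0$, release $2n$ jobs. Each has $K$ map tasks of size $1/(2n)$ and one reduce task of size $1$. Their map work is $K$ in total, and at most $5/2$ per job. There are two continuations.
\begin{itemize}
\item Input I: start a $KN$-stream of length $H$ at time $T=2$.
\item Input II: at time $T'$, release $K-2n$ single-task jobs of size $1$ and $n$ single-task jobs of size $T'-1/2$. Start a $KN$-stream of length $H$ at time $T=T'+1$.
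\end{itemize}
In (b), append a final stage of $N$ tasks of size zero to every job outside the stream. Jobs outside the stream have total size less than $4$. So in both settings, unfinished work $x$ implies outstanding weight at least $Nx/4$.

{\bf Cost of $\opt$.} On either input, all jobs outside the stream can be finished by time $T$ at unit speed. On input I, run the maps in $[0,1]$ and the reduces in $[1,2]$.

On input II, run the maps of $n$ initial jobs in $[0,1/2]$, and their reduces on $n$ servers in $[1/2,3/2]$. The other $K-n$ servers finish the remaining initial maps in $[1/2,T']$, by the wrap-around rule \cite{mcn}. In $[T',T]$, these servers run the other $n$ reduces and the $K-2n$ new unit jobs. The first $n$ servers run the remaining new jobs in $[3/2,T]$. No server idles, so the work outside the stream is exactly $KT$.

In both cases, serve the stream as it arrives. There are at most $2K$ jobs outside the stream, each of total weight at most $3N$, and $T\le9/4$. The flow cost of the stream is $H$ in (a) and $KH$ in (b), hence at most $KN$. The energy is at most $(N/H)K(H+3)$. Thus $C^o=O(KN)$ on both inputs.

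{\bf Cost of the algorithm.} We show that any deterministic algorithm pays $\Omega(KNH)$ on one of the inputs. We may assume that its energy is at most $KNH$ on both, so that $\int\sum_ks_k^\alpha\,dt\le KH^2$. By Lemma~\ref{lem:excess}, its excess on $[0,H+3]$ is at most $\xi K$, where $\xi=10^{-5}$. Let $R$ be the work it does on reduce tasks in $[0,1]$. This is the same for both inputs.

{\it Case 1: $R\le K/25$.} Consider input II and a time $t\in[T,T+H]$. At least $Kt$ work has been released. Before $T'$, only the initial maps and the $2n$ reduces can run. By \eqref{eq:idle}, the work done by time $t$ is at most
\[
K+R+2n(T'-1)+K(t-T')+\xi K\le Kt-\Big(\frac1{100}-\xi\Big)K .
\]

{\it Case 2: $R>K/25$.} Consider input I. By time $51/50$, the total work done is at most $(51/50+\xi)K$. So at least $(1/50-\xi)K$ map work remains, spread over at least $\frac25(1/50-\xi)K\ge K/150$ jobs. Apart from excess, the reduce of each such job receives at most $49/50$ work by time $2$. From then on, the stream supplies work at rate $K$. The unfinished work is therefore at least $(1/7500-\xi)K$ throughout $[2,2+H]$.

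In either case, at least $10^{-4}K$ work stays unfinished for $H$ time units, at a cost of $\Omega(KNH)$. A randomized algorithm is a distribution over deterministic ones, so its expected costs on the two inputs sum to $\Omega(KNH)$. Its ratio is thus $\Omega(H)$.
\end{proof}

\subsection{Task Based Flow Time of MapReduce Jobs}

The third stage in Theorem~\ref{thm:lb}(b) makes a late reduce task expensive. With only two stages we use a different construction, and lose a polylogarithmic factor.

\begin{theorem}\label{thm:lbtask}
For the task based cost, with MapReduce jobs and $K=4\lceil\log_2\alpha\rceil$, every randomized online algorithm has competitive ratio $\Omega(\alpha/\log^4\alpha)$.
\end{theorem}
\begin{proof}
Put $m=K/4$, $N=K\lceil\alpha\rceil$, $H=\lfloor\alpha/(400m^3)\rfloor$, and $\rho_j=2^{m-j}mN$ for $1\le j\le m$.

{\bf Inputs.} At time $0$, release a job with one \emph{long} map task of size $1$ and $N$ reduce tasks of size zero. Consecutive phases start at time $0$. Phase $j$ consists of a $\rho_j$-stream of length $1$, followed by a gap of length $1/K$ with no arrivals. For $j\le m$, input $I_j$ has phases $1,\dots,j-1$, followed by a $\rho_j$-stream of length $1+H$. Input $I_{m+1}$ has all $m$ phases, followed by an $N$-stream of length $H$. All streams end by time $2m+H$.

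{\bf Cost of $\opt$.} Use unit speeds. On $I_1$, serve the stream as it arrives and then run the long task. The flow cost of the first job is $(N+1)(H+2)=O(\rho_1)$.

On $I_j$ with $j\ge2$, run the long task during the stream of phase $j-1$. To make room, defer one task of each job of that stream to the following gap. The $\rho_{j-1}$ deferred tasks fit there exactly, as $K$ divides $\rho_{j-1}$. The first job and the deferred tasks have flow cost at most $2m(N+1)+2\rho_{j-1}$.

On every input, the other stream tasks and the energy contribute at most $2K(2m+H+1)=O(N)$. Hence
\begin{equation}\label{eq:optj}
C^o(I_j)=O(\rho_j)\quad(j\le m),\qquad C^o(I_{m+1})=O(mN).
\end{equation}

{\bf Cost of the algorithm.} We may assume that its ratio is at most $\alpha$. By \eqref{eq:optj}, its expected energy on each input is $O(\alpha^3m^2)$. By Lemma~\ref{lem:excess} and $\ln\alpha\le m$, its expected excess on $[0,2m+H]$ is at most
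\[
\frac{20m^2(2m+H)}{\alpha}+O\Big(\frac{m^2}{\alpha}\Big)\le\frac1{8m}.
\]
Let $x_j$ be the expected work done on the long task during the stream of phase $j$ of $I_{m+1}$. The inputs $I_j$ and $I_{m+1}$ agree until that stream ends.

{\it Case 1: $x_j\ge1/(4m)$ for some $j$.} Consider the last stream of $I_j$. Work done on the long task in its first time unit is not available to the stream. So during its last $H$ time units, its expected unfinished work is at least $x_j-1/(8m)\ge1/(8m)$. The expected cost is at least $\rho_jH/(8m)$.

{\it Case 2: $x_j<1/(4m)$ for all $j$.} Consider $I_{m+1}$. The gaps have total length $1/4$. Apart from excess, the long task therefore receives expected work at most $1/2$ before the last stream. During that stream, the long task and the stream together have expected unfinished work at least $1/2-1/(8m)\ge1/4$. An amount $x$ of such work leaves at least $Nx$ tasks outstanding. The expected cost is at least $NH/4$.

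By \eqref{eq:optj}, the ratio is $\Omega(H/m)=\Omega(\alpha/\log^4\alpha)$ in both cases.
\end{proof}

\section{Conclusions}

When jobs are fully revealed on arrival, and preemption and migration are allowed, arbitrary precedence constraints within jobs admit a competitive ratio that depends only on $\alpha$. In this general model, the best possible ratio is $\Theta(\alpha/\log\alpha)$ as $\alpha\to\infty$, for every $K\ge3$. Our lower bounds do not cover $K\le2$. For the task based cost of two-stage jobs, they leave a factor $O(\log^3\alpha)$ in the best ratio that is independent of $K$.

\appendices

\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}
The number $w(G_\ell)\phi_\ell(y)$ is the length of $[W_{\ell+1},W_\ell]\cap(y,\infty)$. Hence
\begin{equation}\label{eq:fill}
\sum_\ell w(G_\ell)\phi_\ell(y)=(W_1-y)^+ .
\end{equation}

(i) Since $Y_\ell(u)\ge W_{\ell+1}\ge Y_{\ell+1}(u)$, the numbers $\phi_\ell(y)$ are nonincreasing in $\ell$. Draw $U$ uniformly from $[0,1]$, and let $S$ be the union of the blocks with $\phi_\ell(y)>U$. It has the required form, and includes block $\ell$ with probability $\phi_\ell(y)$. So $\bbE\,p(S)=X(y)$, and $\bbE\,w(A\setminus S)\le y$ by \eqref{eq:fill}.

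(ii) Let $q_\ell=p(G_\ell)/w(G_\ell)$. When $G_\ell$ is chosen, every closed subset $Q$ of the remaining tasks satisfies $p(Q)\ge q_\ell w(Q)$. Taking $Q=G_\ell\cup G_{\ell+1}$ gives $q_\ell\le q_{\ell+1}$. Taking $Q=S\cap G_\ell$ gives
\[
\bbE\,p(S)\ge\sum_\ell q_\ell b_\ell,\qquad\text{where}\quad b_\ell=\bbE\,w(S\cap G_\ell).
\]
Here $0\le b_\ell\le w(G_\ell)$ and $\sum_\ell b_\ell\ge(W_1-y)^+$. The $q_\ell$ are nonnegative and nondecreasing. So under these constraints, the sum is smallest when the $b_\ell$ are filled in order, that is, when $b_\ell=w(G_\ell)\phi_\ell(y)$. Its value is then $X(y)$. \qed

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}
(i) With $y'=\min\{y,B\}$, we have $s\,g(y)\ge P^{-1}(y'/K)\,g(y')=y'/K$.

(ii) Convexity gives $e\ge KP(r/K)$. The case $y=0$ is trivial. For $y>0$, put $s=P^{-1}(y/K)$ and $x=r/(Ks)$. By the definition of $\tau$,
\[
r\,g(y)=xy\le\tau y+y\,\frac{P(xs)}{P(s)}=\tau y+KP(r/K)\le\tau y+e .
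\]
For $P(s)=s^\alpha$, we have $r\le K^\theta e^{1-\theta}$. The weighted AM--GM inequality then gives
\[
r\,g(y)\le y^\theta e^{1-\theta}\le\theta^\theta(1-\theta)^{1-\theta}(y+e).
\]
Finally, $\theta^\theta(1-\theta)^{1-\theta}=\theta^\theta\alpha^{-1/\alpha}=\tau^\theta$. \qed

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}
Under $\opt$, let $y_i(t)$ be the outstanding weight of job $i$, and let $r_i(t)$ and $e_i(t)$ be the total speed and power devoted to it. Fix $z\ge0$, and consider the first time $t\ge a_i$ with $y_i(t)\le z$. The completed tasks of job $i$ then form a closed set $S$ with $w(V_i\setminus S)\le z$. By Lemma~\ref{lem:blocks}(ii),
\[
\int r_i(t)\,\mathbf 1\{y_i(t)>z\}\,dt\ge p(S)\ge X_i(z).
\]
Let $G_\ell$ and $Y_\ell$ refer to the decomposition of job $i$. For $v\in G_\ell$, we have $Y_\ell(u)\ge uW_\ell\ge u\omega_v$. Integrating over $z$ with respect to $\nu$ therefore gives
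\begin{equation}\label{eq:gamma}
\int r_i\,g(y_i)\,dt\ge\sum_\ell p(G_\ell)\int_0^1g(Y_\ell(u))\,du\ge\sum_{v\in V_i}p_v\int_0^1g(u\omega_v)\,du .
\end{equation}

Sum this over $i$. Since $P^{-1}$ is increasing, $g(uy)\ge u\,g(y)$ for $u\in[0,1]$, so the right side is at least $\Gamma/2$. By Lemma~\ref{lem:power}(ii), the left side is at most $\sum_i\int(y_i+e_i)\,dt=C^o$. For $P(s)=s^\alpha$, the right side equals $\Gamma/(1+\theta)$, and the left side is at most $\tau^\theta C^o$. \qed

\section{Proof of the Estimates in \eqref{eq:c}}\label{app:c}
Put $M=1/(1-\tau)$ and $x=\ln\alpha/(\alpha-1)$. Then $\tau=\theta\exp(-x)\le\theta/(1+x)$, so $M\le1+1/x$. Since $\lambda=2M-1$, we get $c(\alpha)\le4M+\lambda\le5+6/x$. This is the second estimate.

For the first, the inequality $\ln\alpha\ge2(\alpha-1)/(\alpha+1)$ gives $\tau\le\theta(\alpha+1)/(\alpha+3)$. Hence $M\le\alpha(\alpha+3)/(3\alpha+1)$. By concavity, $\lambda^\theta\le1+2\theta(M-1)$. Together with $\tau^\theta\le1$, this yields
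\[
c(\alpha)\le3(1+\theta)M+1-2\theta\le2\alpha+\frac{10}3+\frac2\alpha-\frac{40}{9\alpha+3}.
\]
As $40/(9\alpha+3)>2/\alpha$, the right side is less than $2\alpha+4$. \qed

\end{document}
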